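# A SHORT PROOF OF FENCHEL-LAGRANGE STRONG DUALITY IN VECTOR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Tran Quoc Chien's $\mathrm{Sup}^w$-$\mathrm{Inf}^w$ strong duality theorem under its original assumptions: real linear spaces without topology, concavity, and the Fenchel-Slater constraint qualification. Section 1 compares the supremals of one set with the infimals of another. Section 2 derives a theorem of the alternative from the analytic Hahn-Banach theorem. In Section 3 one application of this alternative produces all the dual variables. The canonical form of the duality theorem follows under its original additional assumptions.

## 0. INTRODUCTION

In Tran Quoc Chien [4] a Fenchel-Lagrange dual is attached to a vector fractional program. Under concavity and the Fenchel-Slater constraint qualification, the weak supremals of the primal and the weak infimals of the dual are shown to coincide in the core of a given quasiinterval ([4], Theorem 3.11, and Theorem 3.20 for the canonical dual). The proof passes through an abstract duality scheme and uses a separation theorem for finite families of convex sets twice. Four lemmas identify the coefficients of the separating functionals, and a lemma on intrinsic cores is left to the reader.

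We know of no later proof of this theorem, but the literature suggests two routes to it. Both start from the parametrization of Dinkelbach [6]. The first is to scalarize, then introduce a Lagrange multiplier, then apply a Fenchel sum rule, each step resting on a separation theorem. Compare Boţ, Chares and Wanka [2], who treat a different dual. In Cuong and Tran [5] the scalar tools are developed without topology, but for nonempty cores, whereas [4] assumes only nonempty intrinsic cores. The second route is to separate once in an image space. This calls for the rules on intrinsic cores of convex graphs and of linear images, see Long, Mordukhovich and Nam [9] (Theorem 4.1 and Proposition 3.14), followed by a proper separation theorem.

Our proof is a shortened form of the second route, and it uses none of these results. We choose the space so that the dual variables are the components of a single linear functional. Two identities show that an explicit vector is an order unit, and the Hahn-Banach theorem gives a functional which is positive at that vector. The Fenchel component of the vector is zero, so the Slater condition excludes vanishing objective weights at once. We prove both forms of the theorem in this way. Beyond linear algebra, the only result quoted is the following (see [3], Theorem 1.1):

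*Every real-valued sublinear function on a real linear space majorizes a linear functional.*

The individual ideas are classical, and our contribution is their arrangement. Theorem 2.3 is an alternative of the type of Fan, Glicksberg and Hoffman [7]; for related Lagrangian duality without topology see Adán and Novo [1]. Its proof is the order-unit construction of positive functionals due to M. Riesz and M. G. Krein. Obtaining multipliers from one sublinear function is the method of Simons [12]. Lemma 2.2 follows the two-step pattern of the graph theorem in [9], which goes back to Rockafellar ([11], Theorem 6.8). Giving each summand its own variable is a standard device of Fenchel duality. The view of supremals as boundary points, which underlies Section 1, appears in Nieuwenhuis [10] and Tanino [13].

## 1. SUPREMALS AND INFIMALS

**1.1. Basic assumptions.** All spaces are real linear spaces, and $E^*$ is the algebraic dual of $E$. The symbols cor, icr and lin denote core, intrinsic core and algebraic closure, as in Holmes [8]. Thus $y\in\operatorname{lin}A$ means that, for some vector $h$ (possibly zero), $y+th\in A$ for all $0<t\le1$. A set is called *open* if it equals its core.

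In this section $Y$ is ordered by a convex cone $Y_+\ni0$ such that
$$P:=Y_+\setminus\{0\}=\operatorname{cor}Y_+\ne\emptyset .$$
Then $P+P\subset P$, and $P$ and all sets $A\pm P$ are open. We fix a *quasiinterval* $\Omega$, that is, a nonempty set with $\Omega=(\Omega-Y_+)\cap(\Omega+Y_+)$.

**1.2. Definition.** As in [4], the set $\operatorname{Sup}_\Omega A$ of *supremals* of $A\subset Y$ consists of the points $y\in\Omega$ with
$$y\in\operatorname{lin}(A-Y_+),\qquad (y+P)\cap\Omega\cap\operatorname{lin}(A-Y_+)=\emptyset .$$
Reversing the order gives the set $\operatorname{Inf}_\Omega A$ of *infimals*.

**1.3. Lemma.** Let $A\subset Y$. The following statements hold, and so do their counterparts for the reversed order.

(i) $y\in\operatorname{lin}(A-Y_+)$ if and only if $y-P\subset A-P$.

(ii) A point $y\in\operatorname{cor}\Omega$ is a supremal of $A$ if and only if $y-P\subset A-P$ and $y\notin A-P$.

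Proof. (i) Let $y+th\in A-Y_+$ for $0<t\le1$, and let $p\in P$. For small $t>0$ we have $p+th\in P$, so $y-p=(y+th)-(p+th)\in A-P$. For the converse take any $h\in-P$.

(ii) If $y+P$ meets $\operatorname{lin}(A-Y_+)$, then $y\in A-P$ by (i). If $y\in A-P$, then $y+tp\in\Omega\cap(A-P)$ for $p\in P$ and small $t>0$. So the second condition in 1.2 says exactly that $y\notin A-P$. ∎

**1.4. Proposition.** Let $A,B\subset Y$ satisfy

(a) $B\cap(A-P)=\emptyset$,

(b) $(\operatorname{cor}\Omega)\setminus(A-P)\subset\operatorname{lin}(B+Y_+)$.

Then $\operatorname{Sup}_\Omega A\cap\operatorname{cor}\Omega=\operatorname{Inf}_\Omega B\cap\operatorname{cor}\Omega$.

Proof. The sets $G=A-P$ and $H=B+P$ are open, and they are disjoint by (a). We claim that for $y\in\operatorname{cor}\Omega$
$$y+P\subset H\iff y\notin G,\qquad\qquad y-P\subset G\iff y\notin H .$$
Both implications $\Rightarrow$ follow from openness and disjointness. The first implication $\Leftarrow$ is (b), by Lemma 1.3(i).

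For the second, let $y\notin H$ and $p\in P$. Choose $0<t<1$ with $y-2tp\in\Omega$. The point $y'=y-tp$ lies in the open set $(y-2tp+P)\cap(y-P)\subset\Omega$, so $y'\in\operatorname{cor}\Omega$. Since $y\in(y'+P)\setminus H$, the first equivalence gives $y'\in G$. Hence $y-p=y'-(1-t)p\in G$.

By the claim and Lemma 1.3(ii), both sets in the assertion equal $(\operatorname{cor}\Omega)\setminus(G\cup H)$. ∎

**1.5. Remark.** Proposition 1.4 also contains the abstract strong duality theorem ([4], Theorem 2.5). Take for $A$ and $B$ the subsets of $\Omega$ on which the primal and the dual multivalued map, respectively, have nonempty values. The weak duality condition of [4] is then (a). The strong duality condition gives $(y+P)\cap\Omega\subset B$ for $y\in(\operatorname{cor}\Omega)\setminus(A-P)$, which implies (b).

## 2. A THEOREM OF THE ALTERNATIVE

**2.1. Basic assumptions.** Let $Q\ni0$ be a convex cone in a linear space $E$, and let $T$ be a convex subset of some linear space. Let $\Phi:T\to E$ be *concave*, that is,
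$$\Phi(\lambda\xi+(1-\lambda)\xi')-\lambda\Phi(\xi)-(1-\lambda)\Phi(\xi')\in Q\qquad(\xi,\xi'\in T,\ 0\le\lambda\le1).$$
Suppose that $\xi_0\in\operatorname{icr}T$ and $q_0\in\operatorname{icr}Q$. Recall that a point $c_0$ of a convex set $C$ belongs to $\operatorname{icr}C$ when, for every $c\in C$, one can write $c_0=\lambda c+(1-\lambda)c'$ with $c'\in C$ and $0<\lambda<1$. Put
$$w_0=q_0-\Phi(\xi_0),\qquad W=\{q-t\Phi(\xi):\ q\in Q,\ t\ge0,\ \xi\in T\}.$$
Concavity gives
$$s\Phi(\xi)+t\Phi(\xi')\in(s+t)\Phi(T)-Q\qquad(s,t\ge0),\tag{2.1.1}$$
so $W$ is a convex cone. It is generated by $Q$ and $-\Phi(T)$.

**2.2. Lemma.** The set $M=\mathbb Rw_0-W$ is a linear subspace containing $W$.

Proof. Clearly $M$ is a convex cone. Given $q\in Q$, write $q_0=\lambda q+(1-\lambda)q'$ with $q'\in Q$ and $0<\lambda<1$. Then
$$\lambda q=w_0-[(1-\lambda)q'-\Phi(\xi_0)]\in M ,$$
so $Q\subset M$.

Given $\xi\in T$, write $\xi_0=\lambda\xi+(1-\lambda)\xi'$ with $\xi'\in T$ and $0<\lambda<1$. Then $\Phi(\xi_0)=\lambda\Phi(\xi)+(1-\lambda)\Phi(\xi')+q$ for some $q\in Q$, and
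$$-\lambda\Phi(\xi)=w_0-[q_0-(1-\lambda)\Phi(\xi')]+q\in M+Q\subset M .$$
Thus $W\subset M$, and therefore $-M=\mathbb Rw_0+W\subset M$. ∎

**2.3. Theorem.** (Alternative.) If $\Phi(\xi)-\varepsilon q_0\notin Q$ for all $\xi\in T$ and $\varepsilon>0$, then there is $\ell\in E^*$ such that
$$\ell\ge0\ \text{ on }Q,\qquad \ell\circ\Phi\le0\ \text{ on }T,\qquad \ell(w_0)>0 .$$

Proof. First, $-w_0\notin W$. Otherwise $\Phi(\xi_0)+t\Phi(\xi)-q_0\in Q$ for some $t\ge0$ and $\xi\in T$. By (2.1.1), $(1+t)\Phi(\eta)-q_0\in Q$ for some $\eta\in T$, contrary to the hypothesis.

For $w\in M$ put
$$\pi(w)=\inf\{t\in\mathbb R:\ tw_0-w\in W\}.$$
The set in braces is nonempty by the definition of $M$. Since $-w\in M$, there is also an $s$ with $sw_0+w\in W$. Every $t$ in the set then satisfies $(s+t)w_0\in W$, so $t\ge-s$. Thus $\pi$ is real-valued. It is sublinear because $W$ is a convex cone.

By the Hahn-Banach theorem choose a linear $\ell\le\pi$ on $M$, and extend it linearly to $E$. For $w\in W$ we have $-\ell(w)\le\pi(-w)\le0$, which gives the first two assertions. Finally, $-\ell(w_0)\le\pi(-w_0)\le-1$. ∎

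## 3. FENCHEL-LAGRANGE STRONG DUALITY

**3.1. Definition.** Let $X$ be a linear space and $Z$ an ordered linear space with positive cone $Z_+$ and dual cone $Z_+^*$. Let
$$I=\{(n,k):\ 1\le n\le N,\ 1\le k\le K(n)\}.$$
The data are a map $g:S\to Z$ and functions $u_{nk}:U_{nk}\to\mathbb R$, $v_{nk}:V_{nk}\to\mathbb R$ for $(n,k)\in I$, all defined on subsets of $X$. Put
$$C_{nk}=S\cap U_{nk}\cap V_{nk},\qquad C=\bigcap_{n,k}C_{nk},\qquad\mathscr F=\{x\in C:\ g(x)\in Z_+\}.$$
We take $C\neq\emptyset$, as the constraint qualification below will guarantee. The *vector fractional program* is to maximize over $\mathscr F$ the map $f=(f_1,\dots,f_N)$, where
$$f_n(x)=\sum_k u_{nk}(x)\Big/\sum_k v_{nk}(x).$$
The denominators are assumed positive on $\mathscr F$, as they are in [4] (3.1 and 3.5.8).

From now on $Y=\mathbb R^N$, $P$ is the set of vectors with all coordinates positive, and $Y_+=P\cup\{0\}$. Supremals and infimals for this order carry the superscript $w$. The set $\Omega$ is any nonempty set with $\Omega=(\Omega-\mathbb R^N_+)\cap(\Omega+\mathbb R^N_+)$, so it is a quasiinterval in the sense of 1.1.

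Write $h^y_{nk}=u_{nk}-y_nv_{nk}$. Since the denominators are positive, for every $y\in\mathbb R^N$
$$y\in f(\mathscr F)-P\iff\exists x\in\mathscr F\ \ \forall n:\ \sum_kh^y_{nk}(x)>0 .\tag{3.1.1}$$

**3.2. Definition.** Let $\mathscr D$ be the set of families $d=(\bar x^{nk},\bar z^{nk},\bar r^n)$ with
$$\bar x^{nk}\in X^*,\qquad\sum_{n,k}\bar x^{nk}=0,\qquad\bar z^{nk}\in Z_+^*,\qquad\bar r=(\bar r^1,\dots,\bar r^N)\in\mathbb R^N_+\setminus\{0\}.$$
For $d\in\mathscr D$ and $y\in\mathbb R^N$ put
$$s_{nk}(d,y)=\sup_{x\in C_{nk}}\big[\langle\bar x^{nk},x\rangle+\bar r^nh^y_{nk}(x)+\langle\bar z^{nk},g(x)\rangle\big].$$
The set of values of the *Fenchel-Lagrange dual* is
$$B^w=\Big\{y\in\Omega:\ \sum_{n,k}s_{nk}(d,y)\le0\ \text{ for some }d\in\mathscr D\Big\}.$$
Requiring in addition $\bar r\in P$ gives a subset $B^s$. In [4] these two sets are denoted by $\nu^w(\mathscr D^w)$ and $\nu^s(\mathscr D^s)$.

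**3.3. Lemma.** (Weak Duality.) If $d\in\mathscr D$, $y\in\mathbb R^N$ and $\sum_{n,k}s_{nk}(d,y)\le0$, then $y\notin f(\mathscr F)-P$.

Proof. Otherwise take $x$ as in (3.1.1) and insert it into every supremum. The terms with $\bar x^{nk}$ cancel, and those with $\bar z^{nk}$ are nonnegative. Hence $\sum_{n,k}s_{nk}(d,y)\ge\sum_n\bar r^n\sum_kh^y_{nk}(x)>0$, a contradiction. ∎

**3.4. Assumptions.** The hypotheses of Theorem 3.11 in [4] are the following.

(i) $S$ is convex and $g$ is concave on $S$.

(ii) Each $C_{nk}$ is convex, and $h^y_{nk}$ is concave on $C_{nk}$ for every $y\in\Omega$.

(iii) (*Fenchel-Slater constraint qualification.*) There exist $x_0\in\bigcap_{n,k}\operatorname{icr}C_{nk}$ and $z_0\in\operatorname{icr}Z_+$. Moreover, for every $\bar z\in Z^*_+\setminus\{0\}$ there is $x\in C$ with $\langle\bar z,g(x)\rangle>0$.

**3.5. Proposition.** Under Assumptions 3.4,
$$B^w=\Omega\setminus(f(\mathscr F)-P).$$

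Proof. Lemma 3.3 gives the inclusion $\subset$. Conversely, let $y\in\Omega\setminus(f(\mathscr F)-P)$. Let $\Delta=\{(x,\dots,x):x\in X\}$ be the diagonal of $X^I$, and put
$$E=\mathbb R^N\times Z\times(X^I/\Delta),\qquad Q=\mathbb R^N_+\times Z_+\times\{0\},\qquad T=\prod_{n,k}C_{nk}.$$
For $\xi=(x_{nk})\in T$ define
$$\Phi(\xi)=\Big(\Big(\sum_kh^y_{nk}(x_{nk})\Big)_{n=1}^N,\ \ g(x_{11}),\ \ \xi+\Delta\Big).$$
By (i) and (ii), $\Phi$ is concave. The intrinsic core of a finite product of convex sets is the product of their intrinsic cores, so we may take
$$\xi_0=(x_0,\dots,x_0),\qquad q_0=((1,\dots,1),z_0,0).$$
Note that the third component of $w_0=q_0-\Phi(\xi_0)$ is zero.

Suppose that $\Phi(\xi)-\varepsilon q_0\in Q$ with $\varepsilon>0$. The third component shows that all $x_{nk}$ equal one point $x\in C$. The second shows that $x\in\mathscr F$, and the first that $\sum_kh^y_{nk}(x)\ge\varepsilon$ for all $n$. By (3.1.1) this contradicts the choice of $y$.

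Hence Theorem 2.3 provides a functional $\ell$. Like every element of $E^*$, it has the form
$$\ell(r,z,\xi+\Delta)=\sum_n\bar r^nr_n+\langle\bar z,z\rangle+\sum_{n,k}\langle\bar x^{nk},x_{nk}\rangle,\qquad\text{where }\sum_{n,k}\bar x^{nk}=0 .$$
Since $\ell\ge0$ on $Q$, we have $\bar r\in\mathbb R^N_+$ and $\bar z\in Z_+^*$.

Suppose that $\bar r=0$. Evaluating $\ell\circ\Phi\le0$ at $(x,\dots,x)$ gives $\langle\bar z,g(x)\rangle\le0$ for all $x\in C$, so $\bar z=0$ by (iii). Then $\ell(w_0)=0$, a contradiction. Thus $\bar r\ne0$.

Put $\bar z^{11}=\bar z$, and $\bar z^{nk}=0$ for the other indices. Then $d=(\bar x^{nk},\bar z^{nk},\bar r^n)\in\mathscr D$. Since the points $x_{nk}$ vary independently,
$$\sum_{n,k}s_{nk}(d,y)=\sup_{\xi\in T}\ell(\Phi(\xi))\le0 .$$
So $y\in B^w$. ∎

**3.6. Theorem.** ($\mathrm{Sup}^w$-$\mathrm{Inf}^w$ Strong Duality; [4], Theorem 3.11.) Under Assumptions 3.4,
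$$\operatorname{Sup}^w_\Omega f(\mathscr F)\cap\operatorname{cor}\Omega=\operatorname{Inf}^w_\Omega B^w\cap\operatorname{cor}\Omega .$$

Proof. By Proposition 3.5, the sets $A=f(\mathscr F)$ and $B=B^w$ satisfy (a) and (b) of Proposition 1.4. ∎

It remains to pass to the canonical dual.

**3.7. Definition.** Assume, as in [4] (3.12), that $v_{nk}>0$ on $C_{nk}$ for all $(n,k)\in I$, and that
$$\Omega=\{y\in\mathbb R^N:\ a_n\le y_n\le b_n\text{ for all }n\},$$
where the bounds may be infinite. Let $\mathscr L$ be the set of pairs $(d,\bar s)$ with $d\in\mathscr D$, $\bar r\in P$, $\bar s\in\mathbb R^I$ and $\sum_{n,k}\bar s^{nk}=0$. The objective $L=(L_1,\dots,L_N)$ of the *canonical dual* is given by
$$L_n(d,\bar s)=\max\Big\{a_n,\ \max_k\sup_{x\in C_{nk}}\frac{\langle\bar x^{nk},x\rangle+\bar r^nu_{nk}(x)+\langle\bar z^{nk},g(x)\rangle-\bar s^{nk}}{\bar r^nv_{nk}(x)}\Big\}.$$
In [4], $L$ is regarded as a map into $\Omega$, so we write $L(\mathscr L)$ for the set of its values lying in $\Omega$. The proof below is unchanged if all values in $\mathbb R^N$ are retained.

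**3.8. Theorem.** (Canonical Strong Duality; [4], Theorem 3.20.) In the setting of 3.7, suppose that Assumptions 3.4 hold and that

(iv) $B^w\cap\operatorname{cor}\Omega\subset\operatorname{lin}B^s$.

Then
$$\operatorname{Sup}^w_\Omega f(\mathscr F)\cap\operatorname{cor}\Omega=\operatorname{Inf}^w_\Omega L(\mathscr L)\cap\operatorname{cor}\Omega .$$

Proof. We verify (a) and (b) of Proposition 1.4 for $A=f(\mathscr F)$ and $B=L(\mathscr L)$. Let $(d,\bar s)\in\mathscr L$, and let $y\in\mathbb R^N$ satisfy $y_n\ge a_n$ for all $n$. Clearing denominators gives
$$L_n(d,\bar s)\le y_n\ \text{ for all }n\iff s_{nk}(d,y)\le\bar s^{nk}\ \text{ for all }n,k.\tag{3.8.1}$$
In particular, a finite value $y=L(d,\bar s)$ satisfies $\sum_{n,k}s_{nk}(d,y)\le0$. So (a) follows from Lemma 3.3.

Next let $y\in B^s$, with a corresponding $d$. The numbers $s_{nk}(d,y)$ are finite and have nonpositive sum, so there are $\bar s^{nk}\ge s_{nk}(d,y)$ with sum zero. By (3.8.1), each $L_n(d,\bar s)$ is a real number between $a_n$ and $y_n$. Hence $B^s\subset L(\mathscr L)+\mathbb R^N_+$.

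Finally, let $y\in(\operatorname{cor}\Omega)\setminus(f(\mathscr F)-P)$. By Proposition 3.5 and (iv), $y\in\operatorname{lin}B^s\subset\operatorname{lin}(B^s+Y_+)$. Lemma 1.3(i) gives
$$y+P\subset B^s+P\subset L(\mathscr L)+P ,$$
and the same lemma yields $y\in\operatorname{lin}(L(\mathscr L)+Y_+)$. This is (b). ∎

**3.9. Remark.** The proof of Proposition 3.5 shows that, under Assumptions 3.4, the set $B^w$ does not change if all the multipliers $\bar z^{nk}$ of [4] except $\bar z^{11}$ are required to vanish.
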